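# Incentivized Exploration under Monotone Reward Drift: Tight Bounds on Regret and Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-armed bandits in which myopic players are paid to explore and the payment inflates their feedback. For drift with Lipschitz constant $l$, Liu et al. (2020) bounded the regret and compensation of UCB by $\mathcal O((1+l)^2\log T)$ and $\mathcal O((1+l)\log T)$, and left lower bounds open. We determine the optimal rates when each arm has a fixed, unknown, non-decreasing drift curve. For $l\le\log^2T$, no policy improves the order of either bound. For larger $l$, up to a small power of $T$, the optimal regret is $\Theta(l\log^3T)$ and the optimal compensation is $\Theta(\log^3T)$, independent of $l$. Monotonicity is essential: without it, compensation can be forced to be polynomial in $T$.

## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses among arms of unknown quality. On a review platform, the learner (the principal) does not make these choices herself. Customers (the players) make them, and each prefers the product with the best current rating. To have another product tried, the principal must pay the difference in ratings.

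Liu et al. (2020) observed that a paid player may also leave a better review. They modeled this *reward drift* as a non-decreasing, $l$-Lipschitz function of the payment. For UCB they obtained regret quadratic in $l$ and compensation linear in $l$, and they argued that randomized policies make the regret linear in $l$ too. They left open both lower bounds under drift and the role of monotonicity. Large $l$ is a natural case, since it describes players who respond strongly to even a token coupon.

In this paper, we answer both questions for drift curves that do not change over time. The table gives the coefficient of $\sum_i1/\Delta_i$ in each bound, where $\Delta_i$ is the gap of arm $i$ and $l$ is at most a small power of $T$.

| | Regret | Compensation |
|---|---|---|
| UCB bound of Liu et al. | $\mathcal O((1+l)^2\log T)$ | $\mathcal O((1+l)\log T)$ |
| Optimal, $l\le\log^2T$ | $\Theta((1+l)^2\log T)$ | $\Theta((1+l)\log T)$ |
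| Optimal, $l\ge\log^2T$ | $\Theta(l\log^3T)$ | $\Theta(\log^3T)$ |
| Non-monotone curves, any fixed $\eta>0$ | $\Omega(l^{2-\eta})$ | $\Omega(l^{1-\eta})$ |

The lower bounds apply to every policy, randomized or not, whose regret without drift is at most $T^{2/3}$. The $\mathcal O(\log^3T)$ bound on compensation holds even for discontinuous curves.

Drift can make a bad arm look only slightly worse than the best one. But the cumulative deficit of such an arm moves like a random walk, and usually returns to zero. There the payments are small and the feedback exposes the arm. A monotone curve cannot steer the walk away until it is already close to zero. Our bounds come from finding, up to a constant factor, the largest probability with which the arm escapes exposure.

### 1.1 Related Work

Paying for exploration was studied by Frazier et al. (2014) in a Bayesian model. Wang and Huang (2018) introduced the frequentist model used here, without drift, and proved logarithmic upper and lower bounds on compensation. The closest work is Liu et al. (2020). Their model was extended to non-stationary rewards by Chakraborty and Chen (2024), and to metric spaces of arms by Chakraborty et al. (2025). These papers run standard bandit algorithms on the drifted feedback and control the drift through its Lipschitz constant. We know of no published lower bound that grows with $l$, and of no published polylogarithmic compensation bound that is uniform in $l$ for a policy that does not know the gaps.

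A second line of work concerns corrupted feedback. Lykouris et al. (2018) and Feng et al. (2020) bound regret in terms of a corruption budget, and Rangi et al. (2022) let the learner verify some samples. Unpaid pulls resemble verified samples, but the principal cannot request them: they are available only for the arm that currently leads.

We use the change of measure of Lai and Robbins (1985), arm elimination (Even-Dar et al. 2006), and an argument of Aurzada and Dereich (2013, Proposition 3.1) for moving boundaries. Our occupation estimates are discrete versions of ideas behind Skorokhod reflection and Tanaka's formula.

## 2 Model, Notation, and Algorithm

There are $K\ge2$ arms and a known horizon $T\ge K$. Rewards of arm $i$ are i.i.d. $\mathcal N(\mu_i,\sigma_i^2)$, with $\mu_i\in[0,1]$ unknown and $\sigma_i\in\{0,1\}$ known. Thus each arm is either *noisy* or *constant*. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$.

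The *rating* $\bar\mu_i$ is the average of all feedback on arm $i$ so far, and a *greedy* arm is one with the largest rating. Each arm is first pulled once without payment. In each later round the principal selects an arm $I_t$ and pays $x_t=\max_j\bar\mu_j-\bar\mu_{I_t}$. The feedback is the reward plus $f_{I_t}(x_t)$. Regret and compensation are
$$R(T)=\sum_{t\le T}\Delta_{I_t},\qquad C(T)=\sum_{t\le T}x_t .$$

**Assumption 1.** Each unknown curve $f_i:[0,\infty)\to[0,1]$ is non-decreasing, with $f_i(0)=0$.

Let $\mathcal M(l)$ be the set of such instances whose curves are $l$-Lipschitz. Liu et al. state their theorems for rewards in $[0,1]$, use Gaussian rewards in their experiments, and index the curve by the round rather than the arm. Their UCB analysis needs only sub-Gaussian noise and a drift between $0$ and $lx_t$, so it covers $\mathcal M(l)$ (Fact 1 in the supplementary material).

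A policy that never explores pays nothing, so a lower bound on compensation needs a condition on the policy.

**Definition 1.** A policy is *sound* if $\mathbb E R(T)\le T^{2/3}$ on every two-armed instance without drift.

We number the pulls of each arm separately. Pull $s$ of arm $i$ has payment $x_{i,s}$ and feedback $y_{i,s}=\mu_i+f_i(x_{i,s})-\sigma_i\xi_{i,s}$, where the $\xi_{i,s}$ are independent standard normals. Put
$$g_i(x)=\Delta_i-f_i(x),\qquad g_{i,s}=g_i(x_{i,s}),\qquad M_{i,k}=\sum_{s\le k}\xi_{i,s}.$$
The *deficit* of arm $i$ after $k$ pulls is
$$W_{i,k}=\sum_{s\le k}(\mu_1-y_{i,s})=\sum_{s\le k}g_{i,s}+\sigma_iM_{i,k}.\tag{1}$$
We drop $i$ when it is clear. We write $\lesssim$ and $\gtrsim$ for inequalities up to an absolute constant, and $\Phi,\varphi$ for the standard normal distribution function and density. Set
$$\Lambda=12\log T\ge8,\qquad A=\lceil\Lambda^3\rceil,\qquad e_m=\frac{2}{\Lambda\sqrt m}.$$

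Since drift is nonnegative, the pulls paid at most $u$ give an upper confidence bound on $\mu_i$ for every threshold $u$. Our policy uses the best threshold. Let $\mathcal U=\{jT^{-6}:0\le j\le T^6\}\cup\{\infty\}$ and $S_i(u,k)=\{s\le k:x_{i,s}\le u\}$. If arm $i$ has been pulled $n_i$ times, define
$$U_i=\min_{u\in\mathcal U,\ 1\le k\le n_i}\left\{\frac1{|S_i(u,k)|}\sum_{s\in S_i(u,k)}y_{i,s}+\sigma_i\sqrt{\frac{2\Lambda}{|S_i(u,k)|}}\right\}.$$

> **Algorithm 1: Elimination with Payment Thresholds**
>
> Pull each arm once and declare all arms active. For phases $m=2,4,8,\dots$, and for $i=1,\dots,K$ within each phase, do the following until round $T$.
>
> 1. While the current greedy arm has fewer than $Am$ pulls, pull it.
> 2. Set the *level* $L=\max_j\bar\mu_j$.
> 3. While arm $i$ is active and $n_i<m$: if $U_i<L-e_m$, deactivate it, and otherwise pull it.

The pulls in one execution of line 3 form a *block*. Only block pulls can be paid, and each arm has at most $\log_2T$ nonempty blocks. During a block of arm $i$, the arm that ended line 1 is a different arm and is not pulled. Each payment in the block therefore equals $(L-\bar\mu_i)^+$.

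## 3 Regret and Compensation Analysis

We prove the lower bound, then analyze Algorithm 1, and finally remove monotonicity. Throughout,
$$\Gamma(l,T)=\min\{1+l,\ \log^2T\}\,\log T .$$

### 3.1 Lower bound

Our hard instances have two arms. Arm 1 is the constant $1/2$, with $f_1\equiv0$. Arm 2 is noisy, with mean $1/2-\Delta$ and curve $f_2=\Delta-g$. Extend $g$ by $g(x)=\Delta$ for $x<0$. For arm 2 let $z_0=0$ and $z_k=W_k/k$. Its pull $k+1$ is paid $z_k^+$, and
$$W_{k+1}=W_k+g(z_k)+\xi_{k+1}.\tag{2}$$
This recursion does not involve the policy, which only decides how much of the sequence is observed. Let $n_2$ be the final number of pulls of arm 2.

**Lemma 1.** *Let $T$ exceed an absolute constant, $T^{-1/20}\le\delta\le1/2$ and $N\le T/2$. Let $H$ be an event with $\Pr(H)\ge T^{-1/15}$ on which*
$$\sum_{k=0}^{N-1}(g(z_k)+\delta)^2\le\tfrac1{10}\log T.\tag{3}$$
*Then every sound policy has $\Pr(H,\ n_2\ge N)\ge\Pr(H)/2$.*

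*Proof.* Let $Q$ be the law of the drift-free instance in which arm 2 has mean $1/2+\delta$. Soundness gives
$$Q(n_2<N)\le\frac{2T^{2/3}}{\delta T}\le 2T^{-17/60}.$$
In both instances, this event is the same function of the policy's random seed and the first $N$ feedback values of arm 2. With $h_k=g(z_{k-1})+\delta$, the log-likelihood ratio of these values is
$$\sum_{k\le N}\left(h_k\xi_k-\tfrac12h_k^2\right)+\sum_{k\le N}h_k^2 .$$
The exponential of the first sum has mean one. So that sum exceeds $\frac1{10}\log T$ with probability at most $T^{-1/10}$. Hence
$$\Pr(H,\ n_2<N)\le T^{-1/10}+T^{1/5}\cdot2T^{-17/60}\le3T^{-1/12}\le\Pr(H)/2.\qquad\square$$

**Theorem 1.** *Let $T$ exceed an absolute constant, $l\ge0$, $0<\Delta\le1/2$ and $(1+l)/\Delta\le T^{1/20}$. There is a two-armed instance in $\mathcal M(l)$ with gap $\Delta$ on which every sound policy has*
$$\mathbb ER(T)\gtrsim\frac{(1+l)\,\Gamma(l,T)}{\Delta},\qquad \mathbb EC(T)\gtrsim\frac{\Gamma(l,T)}{\Delta}.$$

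*Proof.* Let $\rho=\varepsilon\log T$. The absolute constant $\varepsilon$ is fixed in Step 4, and until then no implied constant depends on it. We take $T$ large enough that $\rho\ge32$.

**Step 1: the curve.** We build $g$ from layers of doubling strength, so that the weak layers usually turn the walk back before it reaches the strong, revealing ones. Let $J=0$ if $l<8$, and $J=\lfloor\log_2(l/4)\rfloor$ otherwise. Put $\delta=2^{-J}\Delta$, so that
$$\frac{\Delta}{1+l}\le\delta\le\frac{9\Delta}{1+l}.$$
Define $\gamma_j=2^j\delta$, $\beta_j=2^j/\rho^2$, and, for $0\le j<J$,
$$\omega_j=\max\left\{\frac{\gamma_j}{l},\ \frac{\delta}{24}\min\left(\beta_j^{1/2},\beta_j^{-1}\right)\right\}.$$
Each of the two terms in the maximum sums over $j$ to at most $\delta/4$. Therefore the points $s_0=\delta$ and $s_{j+1}=s_j-\omega_j$ lie in $[\delta/2,\delta]$.

Set $g(s_j)=\gamma_j$ and interpolate linearly, with $g=\delta$ to the right of $s_0$ and $g=\Delta$ to the left of $s_J$. The slopes have magnitude $\gamma_j/\omega_j\le l$, so the instance lies in $\mathcal M(l)$. Put
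$$n_0=\left\lceil\frac{576}{\rho^2\delta^2}\right\rceil,\qquad N=2\left\lceil\frac{\rho}{\delta^2}\right\rceil,\qquad a=\frac\rho\Delta .$$
Then $n_0\le N/2$, $\delta^2N\le3\rho$, and $N\le T/2$ for large $T$.

Write $V_k=W_k-k\delta$ and $p_k=g(z_k)-\delta\in[0,\Delta]$. By (2), $V_{k+1}=V_k+p_k+\xi_{k+1}$, and $p_k>0$ only if $V_k\le0$. Whenever $V_m\ge0$, considering the last $k<n$ with $p_k>0$ gives
$$\sum_{m\le k<n}p_k\le1+\max_{m\le k<n}(M_m-M_k).\tag{4}$$

**Step 2: the first $n_0$ pulls.** Let $H_1=\{\min_{k\le n_0}M_k\ge-a,\ M_{n_0}>0\}$. Embed $M$ in a Brownian motion. The reflection principle gives
$$\Pr(H_1)\ge\Phi\left(\frac{2a}{\sqrt{n_0}}\right)-\frac12\gtrsim\min\{1,a\rho\delta\}\ge\min\left\{1,\frac{\rho^2}{1+l}\right\}.\tag{5}$$
On $H_1$ we have $V_{n_0}>0$. By (4), also $\sum_{k<n_0}p_k^2\le\Delta(1+a)\le2\rho$.

**Step 3: the later pulls.** Condition on the first $n_0$ noise values, at any outcome in $H_1$. For $1\le j\le J$ let
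$$\nu_j(n)=\sum_{n_0\le k<n}\Pr(z_k\le s_j),\qquad\nu_j=\nu_j(\infty).$$
If $z_k\le s_j$, then $p_k\ge\gamma_j/2$. So (4) and Doob's inequality give
$$\nu_j(n)\lesssim\sqrt n/\gamma_j\qquad(n\ge1).\tag{6}$$

Next fix $1\le j<J$ and let $Z_k=ks_j-W_k$. Then $Z_{n_0}<0$ and $Z_{k+1}=Z_k-q_k-\xi_{k+1}$, where $q_k=g(z_k)-s_j\in[0,1]$. Write $\mathbb E_k$ and $\Pr_k$ for conditioning on the first $k$ noise values.

- If $Z_k\ge0$, then $q_k\ge\gamma_j/2$, so $\mathbb E_k(Z_{k+1}^+)^2\le Z_k^2-\gamma_jZ_k+2$.
- If $Z_k<0$, the overshoot bound in Fact 2 gives $\mathbb E_k(Z_{k+1}^+)^2\le\Pr_k(Z_{k+1}\ge0)$.

Summing yields $\gamma_j\sum_{n_0\le k<n}\mathbb EZ_k^+\le3\nu_j(n+1)$. Since $z_k\le s_{j+1}$ implies $Z_k\ge k\omega_j$,
$$\sum_{n_0\le k<n}k\Pr(z_k\le s_{j+1})\le\frac{3\nu_j(n+1)}{\gamma_j\omega_j}.\tag{7}$$

Suppose $\beta_j\le1$. Bound the terms of $\nu_{j+1}$ with $k<n$ by (6), and each range $2^rn\le k<2^{r+1}n$ by (7) and (6). This gives
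$$\nu_{j+1}\lesssim\frac{\sqrt n}{\gamma_j}+\frac1{\gamma_j^2\omega_j\sqrt n}.$$
Taking $n=1/(\gamma_j\omega_j)$, we obtain $\gamma_{j+1}^2\nu_{j+1}\lesssim\sqrt{\gamma_j/\omega_j}\lesssim\rho\beta_j^{1/4}$.

Suppose instead $\beta_j>1$. Then $\gamma_j\omega_jn_0\ge24$, so (7) gives $\nu_{j+1}\le\nu_j/8$. Equivalently, $\gamma_{j+1}^2\nu_{j+1}\le\frac12\gamma_j^2\nu_j$.

Since $\beta_1\le1$, the two cases together give $\sum_{j=2}^J\gamma_j^2\nu_j\lesssim\rho$. Moreover,
$$g(z)^2\le16\delta^2+4\sum_{j=2}^J\gamma_j^2\,\mathbb I(z\le s_j).$$
Hence the conditional mean of $\sum_{n_0\le k<N}g(z_k)^2$ is $\mathcal O(\rho)$.

**Step 4: conclusion.** By Markov's inequality, this sum is $\mathcal O(\rho)$ with conditional probability at least $3/4$. By Kolmogorov's inequality,
$$\max_{n_0\le k\le N}|M_k-M_{n_0}|\le N\delta/4$$
with probability at least $1-8/\rho\ge3/4$. Let $H$ be the intersection of these two events with $H_1$, so that $\Pr(H)\ge\Pr(H_1)/2$.

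On $H$, the left side of (3) is $\mathcal O(\rho)$. Fix $\varepsilon$ small enough that (3) holds. By (5), $\Pr(H)\ge T^{-1/15}$ for large $T$, so Lemma 1 applies. On $H$ we also have $z_k\ge\delta+M_k/k\ge\delta/2$ for $N/2\le k<N$. Therefore
$$\mathbb ER(T)\ge\tfrac12\Pr(H)N\Delta,\qquad\mathbb EC(T)\ge\tfrac18\Pr(H)N\delta .$$
Substituting (5), $N\ge2\rho/\delta^2$ and $\delta\le9\Delta/(1+l)$ proves the theorem. $\square$

### 3.2 Matching upper bound

**Definition 2.** The *equilibrium gap* of arm $i\ne1$ is $\delta_i=\inf\{x\ge0:x+f_i(x)\ge\Delta_i\}$. Let $u_i$ be the smallest element of $\mathcal U$ with $u_i\ge\delta_i$. A pull is *exceptional* if its payment is positive and lies in $[\delta_i,u_i]$.

On $\mathcal M(l)$ we have $\delta_i\ge\Delta_i/(1+l)$. We use monotonicity only through the following consequence, obtained by comparing $x$ with points tending to $\delta_i$:
$$g_i(x)\le\delta_i\ \text{ if }x>\delta_i,\qquad g_i(x)\ge\delta_i\ \text{ if }x<\delta_i\text{ or }x=0.\tag{8}$$
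The next two lemmas are proved in the supplementary material.

**Lemma 2.** *Under Algorithm 1 there is an event $\mathcal G$, of probability $1-\mathcal O(T^{-3})$, on which the following hold.*

*(a) For every arm, $|\sum_{s\in S}\xi_{i,s}|\le\sqrt{2\Lambda|S|}$ whenever $S$ is an interval in $\{1,\dots,T\}$ or a set $S_i(u,k)$ with $u\in\mathcal U$.*

*(b) Every noisy suboptimal arm has at most $\log_2T$ exceptional pulls.*

*(c) For every noisy suboptimal arm and every $k$ up to its number of pulls, with $w=1+ku_i$,*
$$|S_i(u_i,k)|\lesssim|S_i(0,k)|+w\sum_s(L_s-\mu_1+g_{i,s})^++\Lambda w^2 .$$
*The sum is over the arm's block pulls $s\le k$, and $L_s$ is the level of the block containing $s$.*

**Lemma 3.** *Let $M$ be a standard Gaussian random walk. For $a\ge1$, $\theta\ge0$ and $1\le n\le T$,*
$$\Pr\left(M_k\ge-a-\theta k-6\sqrt k/\Lambda\ \text{ for all }k\le n\right)\lesssim a\left(\theta+n^{-1/2}\right).$$

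**Theorem 2.** *Under Assumption 1 alone, Algorithm 1 satisfies*
$$\mathbb ER(T)\lesssim\sum_{i=2}^K\left(\min\left\{\frac1{\delta_i},\sqrt T\right\}\log^3T+\frac{\log^4T}{\Delta_i}\right),\qquad\mathbb EC(T)\lesssim\sum_{i=2}^K\frac{\log^3T}{\Delta_i}.$$
*In particular, on $\mathcal M(l)$ its regret is $\mathcal O\big((l+\log T)\log^3T\sum_i1/\Delta_i\big)$.*

*Proof.* Every payment is at most $2+2\max_{i,s\le T}|\xi_{i,s}|$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $\mathcal O(1)$ to both expectations. We work on $\mathcal G$.

**Step 1: the levels.** We claim that every level in phase $m$ satisfies $L\le\mu_1+e_m$. We use induction over the executions of line 2.

Consider an arm $j$ with $n$ pulls whose last paid pull was number $k+1$, with $k=0$ if there was none. If that pull occurred in phase $m'$, then $k<m'$ and the rating just before it was below $\mu_1+e_{m'}$. So $W_{j,k}\ge-2\sqrt k/\Lambda$. That pull adds drift at most 1, and later pulls add none. Thus
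$$W_{j,n}\ge-\frac{2\sqrt k}{\Lambda}-1+(n-k)\Delta_j-\sqrt{2\Lambda(n-k)}.\tag{9}$$
The arm that ends line 1 in phase $m$ has $n\ge Am$ and $k<m$. Therefore
$$L-\mu_1=-\frac{W_{j,n}}n\le\frac{2\Lambda^{-3}+\Lambda^{-2}+\sqrt2}{\Lambda\sqrt m}\le e_m .$$
This proves the claim, and so (9) holds at all times.

By Lemma 2(a), $U_1\ge\mu_1$, so arm 1 is never deactivated. It therefore has at least $m/2$ pulls throughout phase $m$, and during that phase
$$\max_j\bar\mu_j\ge\bar\mu_1\ge\mu_1-2\sqrt{\Lambda/m}.\tag{10}$$

**Step 2: reduction to block pulls.** Let $\tau_i$ be the largest $n$ such that pull $n+1$ of arm $i$ is a block pull, or $0$ if there is none. Before such a pull, $n<m$ and $L-e_m\le U_i\le\bar\mu_i+\sqrt{2\Lambda/n}$. Hence
$$x_{i,n+1}\le2\sqrt{\Lambda/n}.\tag{11}$$

Suppose an arm $j\ne1$ is greedy in a phase $m>64\Lambda/\Delta_j^2$, with $n\ge2k$ in the notation of (9). Then (9) and (10) give
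$$n\Delta_j/2-2\sqrt{\Lambda n}\le W_{j,n}\le n\Delta_j/4,$$
so $n\le64\Lambda/\Delta_j^2$. This has two consequences.

First, line 1 pulls an arm only while it has fewer than $Am$ pulls, and $k\le\tau_j$. So arm $j$ is pulled at most
$$1+2\tau_j+64A\Lambda/\Delta_j^2\tag{12}$$
times in total.

Second, a nonempty block of arm 1 requires a greedy arm $j\ne1$ with at least $Am\ge2k$ pulls. This forces $m\le64\Lambda/\Delta_j^2$. By (11), the total paid for arm 1 is $\mathcal O(\Lambda/\min_{j\ne1}\Delta_j)$.

Now fix a suboptimal arm with $\tau\ge1$. Just before its last block pull, in a phase $m>\tau$, inequality (10) gives
$$U_i\ge L-e_m\ge\mu_1-3\sqrt{\Lambda/m}.$$
If the arm is constant, then $U_i\le\mu_i$, so $\tau\le9\Lambda/\Delta^2$ and (11)–(12) give the required bounds. Assume from now on that it is noisy. The definition of $U_i$ and Lemma 2(a) give
$$\sum_{s\in S(v,k)}g_s\le6\sqrt{\Lambda|S(v,k)|}\qquad(v\in\mathcal U,\ k\le\tau).\tag{13}$$

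Taking $v=0$ shows that $|S(0,k)|\le36\Lambda/\Delta^2$. Taking $v=u$, where $u=u_i$, and using (8) and Lemma 2(b) shows that
$$\delta|S(u,\tau)|\le6\sqrt{\Lambda|S(u,\tau)|}+\Lambda .$$
So $|S(u,\tau)|\lesssim\Lambda/\delta^2$. By (11), at most $4\Lambda/\delta^2$ pulls are paid more than $u$. Hence, for an absolute constant $c_0$ and with $1/0=\infty$,
$$\tau\le n^*:=\min\{T,\ c_0\Lambda/\delta^2\}.\tag{14}$$

**Step 3: a large $\tau$ requires unusual noise.** Let $k\le\tau$, and put
$$P_k=\sum_{s\le k}g_s^+,\qquad X=P_k+4\sqrt k/\Lambda,\qquad w=1+ku\le2+k\delta .$$
Step 1 gives $L_s-\mu_1\le2/(\Lambda\sqrt s)$. So Lemma 2(c) yields
$$|S(u,k)|\lesssim\Lambda/\Delta^2+wX+\Lambda w^2 .$$
By (8), pulls outside $S(u,k)$ have $g_s\le\delta$. Inside $S(u,k)$, only exceptional pulls can have $g_s<0$, and always $g_s\ge-1$. Using (13) and then the AM–GM inequality,
$$P_k\le6\sqrt{\Lambda|S(u,k)|}+\Lambda+k\delta\le X/2+\mathcal O(\Lambda/\Delta+\Lambda w).$$
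Thus $P_k\le4\sqrt k/\Lambda+\mathcal O(\Lambda/\Delta+\Lambda\delta k)$.

On the other hand, (9) gives $W_k\ge-2\sqrt k/\Lambda-1-\Lambda/(2\Delta)$. Since $M_k\ge W_k-P_k$ by (1), there is an absolute constant $c_1\ge1$ with
$$M_k\ge-c_1\Lambda/\Delta-c_1\Lambda\delta k-6\sqrt k/\Lambda\qquad\text{for all }k\le\tau .$$
Lemma 3 now gives
$$\Pr(\mathcal G,\ \tau\ge n)\lesssim\frac\Lambda\Delta\left(\Lambda\delta+\frac1{\sqrt n}\right).\tag{15}$$

**Step 4: summation.** By (14), $\delta\sqrt{n^*}\lesssim\sqrt\Lambda$. Summing (15) over $n\le n^*$,
$$\Delta\,\mathbb E[\tau\,\mathbb I(\mathcal G)]\lesssim\Lambda^2\delta n^*+\Lambda\sqrt{n^*}\lesssim\Lambda^{5/2}\sqrt{n^*}\lesssim\Lambda^3\min\{1/\delta,\sqrt T\}.$$
With (12), this proves the regret bound. By (11) and (15), the expected payment for this arm on $\mathcal G$ is at most a constant times
$$\sum_{n\le n^*}\sqrt{\frac\Lambda n}\cdot\frac\Lambda\Delta\left(\Lambda\delta+\frac1{\sqrt n}\right)\lesssim\frac{\Lambda^{5/2}\delta\sqrt{n^*}+\Lambda^{5/2}}{\Delta}\lesssim\frac{\Lambda^3}\Delta.\qquad\square$$

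### 3.3 Non-monotone drift

If the curve may decrease, it can repel the deficit from a distance, and the compensation bound of Theorem 2 becomes impossible.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $c_\eta>0$ and $T_\eta$ such that the following holds for $T\ge T_\eta$ and $4\le l\le T^{c_\eta}$. There is a two-armed instance with gap $1/2$, whose arms share one $l$-Lipschitz curve $f:[0,\infty)\to[0,1/2]$ with $f(0)=0$, on which every sound policy has*
$$\mathbb ER(T)\ge c_\eta\,l^{2-\eta},\qquad\mathbb EC(T)\ge c_\eta\,l^{1-\eta}.$$

*Proof.* Use the arms of Section 3.1 with $\Delta=1/2$, $\delta=1/l$ and $N=\lceil l^2\rceil$, at first with $f_1\equiv0$. Let $g$ interpolate linearly through $(0,\frac12)$, $(\delta,\delta)$ and $(1-\delta,\frac12)$, and equal $\frac12$ afterwards. Then $f=\frac12-g$ has the stated properties.

Let $V_k=W_k-k\delta$. When $z_k\in[\delta,1-\delta]$, recursion (2) reads
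$$V_{k+1}=\left(1+\tfrac1{2k}\right)V_k+\xi_{k+1}.$$
Put $b_k=\prod_{1\le j<k}(1+\frac1{2j})\in[\sqrt k,2\sqrt k]$ and $Y_k=V_k/b_k$. Let $r=\pi/\sqrt\eta$ and $k_0=\lceil16r^2\rceil$. If $k\ge k_0$ and $0<Y_k<r$, then $0<z_k-\delta<2r/\sqrt k\le\frac12$, and so
$$Y_{k+1}=Y_k+\xi_{k+1}/b_{k+1}.$$

The increments of $V$ are conditionally normal, with variance one and mean in $[0,\frac12]$. So with probability at least a positive constant depending only on $\eta$, we have $Y_k\in[r/4,3r/4]$ for all $1\le k\le k_0$. From then until step $N$ or its exit from $(0,r)$, the process $Y$ can be embedded in a Brownian motion $B$ run for time at most $\log N$. Optional stopping for the martingale $e^{\pi^2t/(2r^2)}\sin(\pi B_t/r)$ shows that $B$ stays in $(0,r)$ for that time with probability at least $N^{-\eta/2}/\sqrt2$. Hence
$$H=\{0<Y_k<r\text{ for all }1\le k\le N\}$$
has probability at least $c'_\eta l^{-\eta}$ for some $c'_\eta>0$.

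On $H$, the left side of (3) is at most $k_0+8\delta^2N+2r^2\log N$. So Lemma 1 applies when $c_\eta$ is small and $T$ is large. On $H\cap\{n_2\ge N\}$, the regret is at least $N/2$ and the compensation is at least $(N-1)\delta$.

Finally, on $H$ arm 2 never leads during its first $N$ pulls, so arm 1 is not paid in that period. Replacing $f_1\equiv0$ by $f_1=f$ therefore leaves this part of the run unchanged. $\square$

### 3.4 Discussion of Results

**Corollary 1.** *Let $T$ exceed an absolute constant and $2(1+l)\le T^{1/20}$. Consider bounds of the form $\alpha\sum_{i\ge2}1/\Delta_i$ that hold throughout $\mathcal M(l)$. The best achievable $\alpha$ for expected regret is $\Theta((1+l)\Gamma(l,T))$. Among sound policies, the best achievable $\alpha$ for expected compensation is $\Theta(\Gamma(l,T))$. For each $l$, one policy attains both.*

*Proof.* A policy with regret coefficient $\alpha\le T^{1/3}$ is sound, because $\min\{\alpha/\Delta,T\Delta\}\le\sqrt{\alpha T}$. A larger $\alpha$ already exceeds the claimed order. So both lower bounds follow from Theorem 1 with $\Delta=1/2$. For the upper bounds, use UCB (Fact 1) when $l\le\log^2T$, and Algorithm 1 otherwise. $\square$

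**Randomization.** By Theorem 1, no sound policy has regret $\mathcal O((1+l)\log T)$ uniformly in $l$ and $T$, even at gap $1/2$. This does not conflict with the formulas of Liu et al. for randomized policies. Their $\varepsilon$-Greedy policy is tuned using the gap. Their Thompson Sampling bound involves a minimum separation between ratings, which itself depends on the drift.

**Curves that change over time.** In Theorem 3, let $d_t$ be the distance between the two ratings at round $t$. The same feedback arises from the linear curves $f_t(x)=l_tx$ with $l_t=f(d_t)/d_t\le l$, where $l_t=0$ if $d_t=0$. So if monotone curves may depend on the history, the exponents of $l$ in the UCB bounds of Liu et al. cannot be lowered.

**A curve shared by all arms.** Theorem 1 gives the two arms different curves. Regret linear in $l$ is still necessary with one shared monotone curve. Take $\delta$ as in that proof, and let $g$ fall linearly from $\Delta$ at $0$ to $\delta$ at $\delta/2$ and then stay constant. Let $N=\lceil\log T/(100\delta^2)\rceil$ and
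$$H=\{\xi_1\ge1,\ M_k>-k\delta/2\text{ for all }1\le k\le N\}.$$
Comparison with Brownian motion gives $\Pr(H)\ge\Pr(\xi_1\ge1)(1-e^{-\delta})\gtrsim\delta$. On $H$ we have $z_k>\delta/2$ for $1\le k\le N$, so (3) holds and arm 1 is not paid in that period. As in Theorem 3, Lemma 1 then gives $\mathbb ER(T)\gtrsim\delta N\Delta\gtrsim(1+l)\log T$.

## 4 Conclusion

For fixed monotone drift curves, the UCB bounds of Liu et al. have the optimal order exactly as long as $l=\mathcal O(\log^2T)$. Beyond that point, optimal regret grows linearly in $l$ and optimal compensation stays at order $\log^3T$. Both improvements fail for non-monotone or history-dependent curves.

We have not optimized constants, and our lower bounds use a constant best arm. We leave open the exact rates when all arms are noisy, when all arms share one curve, and when the curves vary over time independently of the history.

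## Supplementary Material

**Fact 1** (Theorem 1 of Liu et al. 2020, adapted to our model). *On $\mathcal M(l)$, the policy that maximizes $\bar\mu_i+\sqrt{2\Lambda/n_i}$ has*
$$\mathbb ER(T)\lesssim(1+l)^2\sum_{i\ge2}\frac{\log T}{\Delta_i},\qquad\mathbb EC(T)\lesssim(1+l)\sum_{i\ge2}\frac{\log T}{\Delta_i}.$$

We recall their argument. An arm with $n$ pulls is paid at most $\sqrt{2\Lambda/n}$, so its accumulated drift is at most $2l\sqrt{2\Lambda n}$. Except with probability $2T^{-10}$, we have $|M_{i,n}|\le\sqrt{2\Lambda n}$ for all $i$ and $n\le T$. Then the index of arm 1 is always at least $\mu_1$, and arm $i\ne1$ is selected only while $n_i\le8(1+l)^2\Lambda/\Delta_i^2$. Arm 1 is paid only when it has fewer pulls than the greedy arm. Summing the gaps and the payments gives both bounds.

**Fact 2.** *If $\xi$ is standard normal and $c\ge0$, the law of $\xi-c$ given $\xi\ge c$ is stochastically dominated by the law of $|\xi|$.*

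This holds because the normal distribution has an increasing hazard rate.

**Proof of Lemma 2.** (a) Each payment is determined before the noise of that pull is drawn. So for fixed $i$ and $u$, the noise values of the pulls paid at most $u$ form an initial segment of an i.i.d. standard normal sequence. Each partial sum, and each interval sum, violates the bound with probability at most $2e^{-\Lambda}=2T^{-12}$. There are $\mathcal O(T^8)$ such sums.

(b) Suppose pull $s$ belongs to a block with level $L$. Given the past before that pull, the value of $L-\bar\mu_i$ after it is normal with standard deviation $1/s$. It lies in $[\delta_i,u_i]$ with probability at most $sT^{-6}$. By a union bound, with probability at least $1-T^{-3}$ only first pulls of blocks are exceptional.

(c) Fix the arm and $k$, and hence $w\ge1$. Let $\psi(D)=1+\Phi(1+D/w)\in[1,2]$. Before block pull $s$, put $D=(s-1)(L_s-\bar\mu_i)$. The payment is $D^+/(s-1)$, and the pull changes $D$ to
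$$D'=D+d+\xi_s,\qquad d=L_s-\mu_1+g_s .$$
With $v=1+D/w$ and $\kappa=w/\sqrt{w^2+1}$, the conditional mean is
$$\mathbb E\psi(D')=1+\Phi(\kappa v+\kappa d/w)\le\psi(D)+d^+/w+[\Phi(\kappa v)-\Phi(v)].$$
Since $\frac1{4w^2}\le1-\kappa\le\frac1{2w^2}$, the bracket satisfies the following bounds.

- If $D>0$, it is nonpositive.
- If $0<D\le w$, it is at most $-\varphi(2)/(4w^2)\le-1/(100w^2)$.
- In every case, it is at most $(1-\kappa)|v|\varphi(\kappa v)\le1/w^2$.

It follows that the running product, over the arm's block pulls, of
$$\frac{\psi(D')}{\psi(D)}\exp\left(\frac{\mathbb I(0<D\le w)}{200w^2}-\frac{\mathbb I(D\le0)}{w^2}-\frac{d^+}w\right)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $e^\Lambda$ with probability at least $1-e^{-\Lambda}$.

The ratios of $\psi$ telescope within each of at most $\log_2T$ blocks, so their product is at least $1/T\ge e^{-\Lambda}$. Counting over block pulls $s\le k$, we obtain
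$$\#\{0<D\le w\}\le200\left(\#\{D\le0\}+w\sum d^++2\Lambda w^2\right).$$
A pull $s\le k$ with payment in $(0,u_i]$ has $0<D\le w$, and a pull with $D\le0$ is unpaid. This proves (c) for the given arm and $k$. A union bound over the $KT$ choices finishes the proof. $\square$

**Proof of Lemma 3.** First consider $E=\{M_k\ge-a-\theta k\text{ for all }k\le n\}$. Put $\theta'=\theta+n^{-1/2}$. We may assume $\theta'\le1$, since otherwise the lemma is trivial.

Let $X_k=a+\theta'k+M_k$, so that $e^{-2\theta'X_k}$ is a martingale. Stop it at the earlier of time $n$ and the first time $X_k<0$. On $E$ it runs to time $n$, and $\theta'X_n\ge1$. Bounding the undershoot by Fact 2, optional stopping gives
$$2\theta'a\ge1-e^{-2\theta'a}\ge(1-e^{-2})\Pr(E)-\left(\mathbb Ee^{2\theta'|\xi|}-1\right).$$
The last bracket is $\mathcal O(\theta')$. Hence $\Pr(E)\le p:=c_2a\theta'$ for an absolute constant $c_2\ge1$, and $p\ge T^{-1/2}$.

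We handle the square-root term as in Aurzada and Dereich (2013). Adding $6\sqrt k/\Lambda$ to the walk shifts its increments by a vector $h$ with
$$\|h\|^2\le\frac{36(1+\log T)}{\Lambda^2}\le\frac8\Lambda .$$
By the Gaussian change of measure and Hölder's inequality with exponent $\Lambda$, the probability in the lemma equals
$$\mathbb E\left[\mathbb I(E)\,e^{\langle h,\xi\rangle-\|h\|^2/2}\right]\le p^{1-1/\Lambda}e^{(\Lambda-1)\|h\|^2/2}\le e^5p.\qquad\square$$
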